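# Finite-State Functional Observers for Nonlinear Systems: Minimal Memory and Luenberger's Bound

Claude

*Autonomous unpublished manuscript*

*Abstract:* This work studies the memory needed to track a scalar functional of the state of a nonlinear system, with an error proportional to the measurement noise level δ. The system is smooth, unforced, and differentially observable on a compact forward invariant set. The observer is a periodically time-varying finite-state machine whose sampling rate and static maps are freely chosen. Its order is the number of words of $\log_2(1/\delta)$ bits that it stores, as δ → 0. Order ν is shown to be achievable whenever the ν-th derivative of the functional is locally a smooth function of its lower derivatives and of the output derivatives up to order ν. The condition is also necessary for analytic systems, on sets with nonempty interior and under a constant rank assumption. In this sense of order, Luenberger's bound of observability index minus one holds for every smooth functional, whatever the number of states and outputs, and it cannot be improved in general.

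## 1. INTRODUCTION

In feedback control and process monitoring, the quantity of interest is often a single function of a large state vector. A functional observer estimates that quantity alone, so that it can remember less than a state observer must. For an observable linear system, Luenberger [1, 2] showed that $\nu_o-1$ observer states suffice for any linear functional, where $\nu_o$ is the observability index. The dimension of the plant does not enter this bound. Later work on the linear problem has given existence conditions and characterizations of the minimum order [3-5].

For nonlinear systems, Luenberger's state observer has a general counterpart [6, 7], but his order reduction has been obtained only under restrictive conditions. Kravaris and Venkateswaran [8] proved that a stable observer of order ν with linear dynamics and linear output map exists exactly when the functional and the measurements satisfy a stable linear differential equation of order ν. They also extended this criterion to nonlinear output injection.

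Kravaris [9] replaced the linear equation by a nonlinear one, which is locally available with $\nu=\nu_o-1$. The resulting observer is driven by derivatives of the measurements, and such equations have state-space realizations only in special cases [9, 10]. The estimator of [11] applies to general functionally detectable systems in discrete time. It retains the whole measurement record, and reduced-order design is left open there.

The present work shows that the order reduction does extend to nonlinear systems when order is measured by the amount of information stored. We consider systems of the form

$$\frac{dx}{dt}=F(x),\qquad y=H(x),\qquad z=q(x) \tag{1.1}$$

with state $x\in\mathbb R^n$, measured output $y\in\mathbb R^p$ and functional $z\in\mathbb R$, where $F,H,q$ are of class $C^\infty$. The state evolves in a compact forward invariant set $X$, and the measurement is corrupted by noise of size at most δ. The objective is to estimate $z$ with error $O(\delta)$ at all times after a prescribed settling time.

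Under differential observability, we prove that the nonlinear equation of [9] yields an observer with $(\nu+o(1))\log_2(1/\delta)$ bits of memory, driven by the noisy measurements alone. For analytic systems satisfying a constant rank condition, with $X$ having nonempty interior, we prove a matching lower bound. The resource counted is the observer's memory, which differs from the channel data rate studied in works such as [12]. We do not claim that a smooth differential equation with ν states can perform the same task.

Section 2 will define finite-state functional observers and their order. Section 3 will pose the design problem and explain its difficulties. Section 4 will develop two tools for computing with little memory. Section 5 will state and prove the necessary and sufficient conditions. Section 6 will deduce Luenberger's bound and specialize the results to linear systems.

## 2. DEFINITION OF A FINITE-STATE FUNCTIONAL OBSERVER AND ITS ORDER

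Throughout, $|\cdot|$ is the maximum norm, logarithms are to base 2, and $\mathcal F_t$ is the flow of $F$. An arbitrary settling time $t_s>0$ is fixed. The available measurement is

$$\tilde y(t)=y(t)+w(t),\qquad |w(t)|\le\delta, \tag{2.1}$$

with no other restriction on $w$.

**Definition 1**: *A finite-state functional observer consists of a finite set $S$, an initial state $\xi_0\in S$, a sampling period $h>0$, and maps $\varphi,\omega$, periodic in their first argument, which generate*

$$\xi_{l+1}=\varphi\big(lh,\xi_l,\tilde y(lh)\big),\qquad \hat z(t)=\omega\big(t,\xi_l,\tilde y(t)\big)\quad\text{for }(l-1)h<t\le lh. \tag{2.2}$$

*It has gain $K$ at noise level δ if, for every $x(0)\in X$ and every noise (2.1),*

$$|\hat z(t)-z(t)|\le K\delta\qquad\text{for all }t\ge t_s. \tag{2.3}$$

The accuracy (2.3) is optimal up to a constant, unless $dq$ vanishes throughout the interior of $\mathcal F_{t_s}(X)$. Indeed, two suitable initial states then give outputs within δ of each other up to time $t_s$, while their values of $z(t_s)$ differ by a fixed multiple of δ.

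A bounded real variable stored to accuracy δ occupies about $\log(1/\delta)$ bits, which we call one *word*. This suggests the following notion of order.

**Definition 2**: *A real number $\nu\ge0$ is an achievable order if there is a constant $K$ and, for every sufficiently small δ, an observer with state set $S_\delta$ and gain $K$ at noise level δ, such that*

$$\limsup_{\delta\to0}\frac{\log|S_\delta|}{\log(1/\delta)}\le\nu. \tag{2.4}$$

As with the classical order, only what is carried forward in time is counted, and the static maps are unrestricted. This order cannot be lowered by interleaving the digits of several variables in one. The clock, which carries no information about the plant, is not counted. Counting it adds at most one word to our construction, as explained at the end of Section 5.

## 3. DESIGNING LOWER-ORDER FINITE-STATE OBSERVERS

With $L_F$ denoting the Lie derivative, put

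$$Y_j=(H,L_FH,\dots,L_F^jH),\qquad Z_j=(q,L_Fq,\dots,L_F^{j-1}q,\;Y_j),$$

where $Z_0=H$. By differential observability we mean the following.

**Assumption (O)**: *For some $k$, the map $Y_k$ is injective on $X$ and has rank $n$ at every point of $X$.*

The observability index $\nu_o$ is the least positive integer for which $Y_{\nu_o-1}$ has rank $n$ throughout $X$.

The condition that will govern the order is the existence, locally in $x$, of a smooth function Ψ such that

$$L_F^\nu q=\Psi\big(q,\dots,L_F^{\nu-1}q,\;H,\dots,L_F^\nu H\big)=\Psi(Z_\nu). \tag{3.1}$$

This is the invariance condition of [9, Definition 6]. When Ψ is linear, it is condition (5.1) of [8].

Integrating (3.1) with ν words of memory meets three difficulties:

- The function Ψ has $\nu+p(\nu+1)$ arguments, which cannot all be stored.
- The derivatives of $y$ cannot simply be measured whenever they are needed, because rapid differentiation amplifies the noise.
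- The stored variables must be updated very often, and their rounding errors must not accumulate.

The construction will let the plant hold the missing data. The observer retains only the lowest digits of certain derivative estimates and recovers the other digits, exactly, from later measurements. Fast, inaccurate estimates keep $\hat z$ up to date. Their contributions are later subtracted exactly and replaced by those of slower, more accurate estimates.

## 4. COMPUTING WITH NUMBERS THAT ARE NOT STORED

This section adapts two known ideas. Recovering a number from its residue and an approximate value is the principle of coding with side information and of modulo quantization [13, 14]. Recomputing digits instead of storing them is standard in space-bounded computation [15].

Fix constants $\theta\in(0,1]$, $K\ge1$, $\beta>0$ and an integer $M\ge3$. Define

$$\tau=\frac{\theta}{\lceil\delta^{-1/M}\rceil},\qquad N=\lfloor\tau^{-1/(2M+2)}\rfloor,\qquad \eta=\delta N^{2M+1},\qquad \mu=\delta\tau, \tag{4.1}$$

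and let $b$ be the least odd integer not below $\delta^{-\beta}$. As $\delta\to0$, both $N$ and $b$ tend to infinity, and

$$\tau^M\le\delta=O(\tau^M),\qquad \mu\le\tau\eta\le\delta/N=o(\delta). \tag{4.2}$$

Constants in $O(\cdot)$ may depend on the system and on the fixed parameters. They do not depend on δ, time, the initial state or the noise. We always take δ small enough in terms of the fixed parameters.

A quantity is *known* if it is a function of the clock and the current memory content. The symbol $\lfloor\cdot\rceil$ denotes rounding to the nearest integer. The *digits* of an integer $a$ are those of its unique expansion $a=\sum_{j\ge0}d_jb^j$ with $|d_j|<b/2$. They satisfy

$$\lfloor a/b^j\rceil=\sum_{i\ge j}d_ib^{i-j},\qquad |d_j|\,b^j\le2|a|. \tag{4.3}$$

Let $s(t)$ be a component of $(y,z)$ whose values are available with error at most $K\delta$. Let $I=(t^-,t^+]$ be an interval of length $|I|\le\tau$. Its *nodes* are the times $t^-+l|I|/N^2$, for $l=1,\dots,N^2$. A *reading* of $I$ consists of the noisy samples of $s$ at $M+1$ consecutive nodes.

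Interpolate a reading by a polynomial of degree $M$ in $(t-t^-)/|I|$. Its $i$-th coefficient, divided by η, is a sum $r=r_0+\dots+r_M$, where each term is a known multiple of one sample. On $I$, the signal $s$ differs by $O(\delta)$ from its Taylor polynomial of degree $M$ at $t^-$. The Lagrange basis polynomials have coefficients $O(N^{2M})$. Since $\delta N^{2M}/\eta=1/N$, every reading satisfies

$$|r-\alpha_i|\le1,\qquad\text{where }\alpha_i=\frac{|I|^is^{(i)}(t^-)}{i!\,\eta}. \tag{4.4}$$

Use the first $M+1$ nodes to define the integer $a_i=\sum_l\lfloor r_l\rceil$. Then $|a_i-\alpha_i|\le M$ and $|a_i|\le1/\delta$, so $a_i$ has $O(1)$ digits. The *reference polynomial* of $s$ on $I$ is

$$P_I(t)=\eta\sum_{i=0}^Ma_i\Big(\frac{t-t^-}{|I|}\Big)^i.$$

By Taylor's theorem,

$$P_I^{(j)}-s^{(j)}=O\big(\eta|I|^{-j}\big)\quad\text{on the closure of }I,\qquad0\le j\le M. \tag{4.5}$$

We call the $a_i$ the *reference integers*. The observer accumulates them modulo $b$, so it stores only their lowest digits.

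**Proposition 1**: *Any prescribed digit of a reference integer can be recovered exactly from its lowest digit and $O(1)$ further readings of $I$, using $3\log b$ bits of working memory.*

*Proof*: Suppose that the digit $d_{j-1}$ of $a_i$ has been found. During a new reading, accumulate $\sum_l\lfloor r_l/b^{j-1}\rceil$ modulo $b^2$. By (4.4), $|r-a_i|\le M+1$. Hence this sum differs from $\lfloor a_i/b^{j-1}\rceil$ by an integer $e$ with $|e|\le3M$. By (4.3), the sum is congruent to $d_{j-1}+bd_j+e$ modulo $b^2$. Since $b>6M$, this determines $d_j$. Discard $d_{j-1}$ and repeat. □

**Proposition 2**: *Let $G$ be a polynomial of degree at most $M$ in a bounded number of reference integers. Suppose that its coefficients are known, remain fixed during the computation, and are bounded by a fixed power of $1/\delta$. There is an integer $[G]$ such that:*

1. *$|[G]-G|\le1$, and $[G]=0$ if $G$ is the zero polynomial;*
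2. *$[G]$ depends only on the polynomial and the values of its variables;*
3. *any prescribed digit of $[G]$ can be computed with $O(1)$ readings and $(2M+6)\log b$ bits of working memory, on a schedule fixed in advance.*

*Proof*: Put $l_0=\lceil(M+1)/\beta\rceil$ and round each coefficient to the nearest multiple of $b^{-l_0}$. Each monomial has size at most $\delta^{-M}$, so the resulting polynomial $G'$ satisfies $|G'-G|=O(\delta)$. Define $[G]=\lfloor G'\rceil$. This gives the first two properties.

By (4.3), the digits of $[G]$ are those of the integer $b^{l_0}G'$, shifted by $l_0$ places. Expand every coefficient and variable of $b^{l_0}G'$ in digits. This gives $b^{l_0}G'=\sum_jG_jb^j$ with $O(1)$ terms, where each $G_j$ is a sum of $O(1)$ products of at most $M+1$ digits.

Form $G_0,G_1,\dots$ in turn and propagate the carry. Whenever a digit of a variable is needed, obtain it by Proposition 1. Discard all result digits except the prescribed one. The accumulator and the current product each take $O(b^{M+1})$ values. Together with the memory for Proposition 1, this gives $O(b^{2M+5})$ configurations. The sequence of operations does not depend on the data. □

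The second property is what permits exact subtraction. Two computations of $[G]$, made from different noisy samples, give the same answer.

## 5. NECESSARY AND SUFFICIENT CONDITIONS FOR AN ORDER TO BE ACHIEVABLE

**Theorem 1**: *Consider the smooth system (1.1) on a compact forward invariant set $X$, and let $\nu\ge0$ be an integer.*

*i) If some order less than $\nu+1$ is achievable, then (3.1) holds near every point of an open dense subset of the interior of $\mathcal F_{t_s}(X)$.*

*ii) If (O) holds and (3.1) holds near every point of $X$, then order ν is achievable.*

*iii) Suppose that (O) holds, $F,H,q$ are real analytic, $X$ has nonempty interior, and $Z_\nu$ has constant rank on $X$. Then order ν is achievable if and only if, at every point of $X$,*

$$dL_F^\nu q\in\operatorname{span}\{dq,\dots,dL_F^{\nu-1}q,\;dH_j,\dots,dL_F^\nu H_j,\ j=1,\dots,p\}. \tag{5.1}$$

*If this condition fails, no order less than $\nu+1$ is achievable.*

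*Proof*: i) *Necessity*

We construct a large family of trajectories that must all leave the observer in different states, as in a fooling-set argument [15].

The maps $Z_j$ and $(Z_j,L_F^jq)$, for $0\le j\le\nu$, all have locally constant rank on an open dense subset of the interior of $\mathcal F_{t_s}(X)$. Suppose that (3.1) holds in no neighborhood of some point $x_0$ of this subset.

Applying $L_F$ to a relation (3.1) of order $j$ gives one of order $j+1$. Hence no relation of order $j\le\nu$ holds near $x_0$. By the constant rank theorem, $dL_F^jq$ is independent of the components of $dZ_j$ there. We can therefore choose smooth vector fields $e_0,\dots,e_\nu$ near $x_0$ with

$$L_{e_j}Z_j=0,\qquad L_{e_j}L_F^jq=1.$$

Starting at $x_0$, follow $e_0$ for a short time $\sigma_0$, then $e_1$ for a short time $\sigma_1$, and so on up to $e_\nu$. At the endpoint, $L_F^jH$ depends only on $\sigma_0,\dots,\sigma_{j-1}$. Also, $L_F^jq$ equals $\sigma_j$ plus a function of $\sigma_0,\dots,\sigma_{j-1}$.

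Thus the values $\zeta_j=L_F^jq$ are triangular coordinates for these endpoints. We obtain a smooth family of states in $\mathcal F_{t_s}(X)$, parametrized by ζ in a cube of dimension $\nu+1$. On this family, $L_F^jH$ depends only on $\zeta_0,\dots,\zeta_{j-1}$ for $j\le\nu$. In particular, $H$ is constant.

Take two parameters $\zeta,\zeta'$, and let $\Delta y,\Delta z$ be the differences of the outputs along the trajectories starting at the corresponding states. For $0\le t\le1$, put

$$\gamma(t)=\max_{0\le j\le\nu}|\zeta_j-\zeta_j'|\,t^j\ \ge\ t^\nu|\zeta-\zeta'|.$$

Expand $\Delta y$ and $\Delta z$ to degree ν. Their remainders on $[0,t]$ are bounded by a constant times $t^{\nu+1}|\zeta-\zeta'|$. We have $\Delta y(0)=0$, and $|\Delta y^{(j)}(0)|$ is bounded by a constant times $\max_{i<j}|\zeta_i-\zeta_i'|$. On the other hand, $\Delta z^{(j)}(0)=\zeta_j-\zeta'_j$. By equivalence of norms on polynomials of degree at most ν, there are constants $C,\kappa>0$ such that

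$$\max_{[0,t]}|\Delta y|\le Ct\,\gamma(t),\qquad \max_{[0,t]}|\Delta z|\ge(2\kappa-Ct)\,\gamma(t). \tag{5.2}$$

Consider an observer with gain $K\ge1$. Choose $T\in(0,1]$ with $3KCT\le\kappa$, and suppose that

$$|\zeta-\zeta'|\ge\frac{3K\delta}{\kappa T^\nu}. \tag{5.3}$$

Let $t\le T$ be the least time for which $\gamma(t)\ge3K\delta/\kappa$. Either $t=0$ or equality holds. In both cases (5.2) gives

$$\max_{[0,t]}|\Delta y|\le\delta,\qquad\max_{[0,t]}|\Delta z|\ge3K\delta.$$

Run the observer without noise on the two trajectories that reach these states at time $t_s$. Suppose that its states at $t_s$ agree. An admissible noise makes the two measurement signals identical on $[t_s,t_s+t]$. The estimates are then identical there, which contradicts (2.3).

The cube contains at least a fixed positive multiple of $\delta^{-(\nu+1)}$ points that pairwise satisfy (5.3). Each requires its own observer state, so every achievable order is at least $\nu+1$.

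ii) *Sufficiency*

*Step 1: Preliminaries.* Cut off $F$ outside a neighborhood of $X$, so that its flow is complete, and take $k\ge1$ in (O). The map $Y_k$ embeds a neighborhood of $X$. Hence there is a smooth, compactly supported map Φ with $\Phi(Y_k(x))=x$ on $X$.

The scaled finite differences of $H(\mathcal F_{i\theta}x)$, $i=0,\dots,k$, converge to $Y_k$ in $C^1$ on compact sets as $\theta\to0$. Fix $\theta\le\min\{1,t_s/(k+1)\}$ so small that these samples also define an embedding near $X$. There is then a smooth, compactly supported map Σ with

$$\Sigma\big(H(x),H(\mathcal F_\theta x),\dots,H(\mathcal F_{k\theta}x)\big)=x\qquad\text{on }X. \tag{5.4}$$

Cover $X$ by finitely many open sets on which (3.1) holds with smooth, compactly supported functions $\Psi^c$. Choose smooth functions $\chi_c$, compactly supported in these sets, that sum to one near $X$. Put $\Psi(\bar x,Z)=\sum_c\chi_c(\bar x)\Psi^c(Z)$. Then

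$$L_F^\nu q(x)=\Psi(\bar x,Z_\nu(x)) \tag{5.5}$$

whenever $x\in X$ and $\bar x$ is within a fixed small distance of $x$.

We use the parameters of Section 4 with $M\ge k+\nu+3$. By (4.2),

$$\eta\tau^{-k}\le\tau^{\nu+1}. \tag{5.6}$$

The gain $K$ will be specified in Step 4 and will not depend on $M$ or β. Put $t_m=m\tau$, and call $(t_m,t_{m+1}]$ the $m$-th *main interval*. All schedules below have period θ, apart from a start-up controlled by a stored counter.

*Step 2: A coarse state estimate.* On the $m$-th main interval, form the reference polynomials of $y$. Let $\tilde Y$ be the vector of their derivatives of orders $0,\dots,k$ at $t_m$. It is linear in the reference integers, and (4.5) gives

$$\tilde Y=Y_k(x(t_m))+O(\eta\tau^{-k}). \tag{5.7}$$

By Proposition 2, compute $\bar Y_m=\tau^{\nu+1}[\tilde Y/\tau^{\nu+1}]$ componentwise. Keep the three most recent of these vectors in full. During the $m$-th main interval, the states $\bar x_{m-1}$ and $\bar x_m$ are then known, where

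$$\bar x_m=\mathcal F_\tau\big(\Phi(\bar Y_{m-1})\big)=x(t_m)+O(\tau^{\nu+1}). \tag{5.8}$$

If $\nu=0$, set $\hat z=\Psi(\bar x_m,\tilde y)$. By (5.5), this has a gain independent of $M$ and β, and only the memory count in Step 8 remains. Assume from now on that $\nu\ge1$.

*Step 3: The register and the output map.* Let $D_m$ be the row vector of partial derivatives of Ψ with respect to its last $p$ arguments, evaluated at $(\bar x_m,Z_\nu(\bar x_m))$. Fix a smooth function $\chi:[0,1]\to[0,1]$ equal to 0 near 0 and to 1 near 1. On the $m$-th main interval, set

$$D(t)=D_{m-1}+\chi\Big(\frac{t-t_m}{\tau}\Big)(D_m-D_{m-1}).$$

Then $D-D_m=O(\tau)$, and $D^{(i)}=O(\tau^{1-i})$ for $i\ge1$.

For a function $f$, define the following polynomial in $u$, of degree less than ν:

$$\big(\mathcal I_{t'}^{t}f\big)(u)=\int_{t'}^t\frac{(u-\sigma)^{\nu-1}}{(\nu-1)!}\,f(\sigma)\,d\sigma.$$

Let $\bar y,\bar z$ be the outputs of the trajectory passing through $\bar x_m$ at time $t_m$. Define

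$$g(t)=\Big(\mathcal I_{t_m}^t(\bar z-D\bar y)^{(\nu)}\Big)(t),\qquad v=z-Dy-g.$$

The function $g$ is known, and its derivatives of orders $0,\dots,\nu-1$ vanish at $t_m$. By (5.8) and Leibniz's rule,

$$v^{(\nu)}=\big(z-\bar z-D(y-\bar y)\big)^{(\nu)}=O(\tau^2). \tag{5.9}$$

Let $\pi_t^*$ be the Taylor polynomial of $v$ at $t$, of degree $\nu-1$. Differentiating it with respect to $t$ shows that

$$\pi_t^*=\pi_{t_m}^*+\mathcal I_{t_m}^tv^{(\nu)}. \tag{5.10}$$

The observer's *register* holds a polynomial $\pi(u)=\sum_{i<\nu}\pi_i(u-t_m)^i$ with $\pi_i\in\mu\mathbb Z$. Unless another basis is specified, coefficients of polynomials in $u$ refer to this basis. The estimate is

$$\hat z(t)=\pi(t)+g(t)+D(t)\tilde y(t). \tag{5.11}$$

*Step 4: Initial values for the next main interval.* Let $Q$ be the least power of $b$ not below $\tau^{-k-\nu-3}$. Let $T_0<\dots<T_k$ be the last $k+1$ multiples of θ not exceeding $t_m$. The observer stores the residues of $\lfloor\tilde y(T_i)/\mu\rceil$ modulo $Q$.

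Suppose that $f$ is a known smooth function whose derivatives up to order $M+1$ are $O(1)$. Its Taylor polynomial of degree $M$ at $\bar Y_m$ approximates $f(\tilde Y)$ within $O(\tau^{M+1})=O(\mu)$. By Proposition 2, we can compute any digit of an integer $\{f\}$ satisfying

$$\mu\{f\}=f(\tilde Y)+O(\mu).$$

Apply this componentwise to $f_i(Y)=H(\mathcal F_{T_i-t_m}\Phi(Y))$, and put

$$\rho_i=\mu\big(\lfloor\tilde y(T_i)/\mu\rceil-\{f_i\}\big).$$

By (5.7), $\rho_i/\mu=O(\tau^{-k-2})$, which is smaller than $Q/2$ in norm. Thus $\rho_i$ is determined by residues modulo $Q$, and it can be computed and stored.

The vector $f_i(\tilde Y)+\rho_i$ is within $2\delta$ of $y(T_i)$. By (5.4), the state

$$\hat x=\mathcal F_{t_{m+1}-T_0}\,\Sigma\big(f_0(\tilde Y)+\rho_0,\dots,f_k(\tilde Y)+\rho_k\big)$$

is within $C_0\delta$ of $x(t_{m+1})$, with $C_0$ independent of $K,M,\beta$. This state is never stored. Once the $\rho_i$ are stored, it is a known smooth function of $\tilde Y$. We may therefore define

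$$c_i=\mu\Big\{\tfrac1{i!}\big(L_F^iq-D_mL_F^iH\big)(\hat x)\Big\},\qquad0\le i<\nu.$$

Since $D=D_m$ near $t_{m+1}$,

$$\Big|c_i-\tfrac1{i!}(z-Dy)^{(i)}(t_{m+1})\Big|\le C_1\delta, \tag{5.12}$$

with $C_1$ independent of $K,M,\beta$.

The $c_i$ are to be the register coefficients at the start of the next main interval. In the interval beginning at $k\theta$, all their digits are written into the register, which is idle until then. The estimate (5.11) starts after time $k\theta+\tau<t_s$. In later intervals, only the residues of $c_i/\mu$ modulo $Q$ are kept. Step 7 will show that these suffice.

Steps 2 and 4 use only $\tilde y$. They require $O(1)$ readings, which take time $O(\tau/N^2)$ and fit inside the main interval.

Choose $C_2$, independent of $K,M,\beta$, with $|D(t)w|\le C_2|w|$. We fix

$$K=\nu C_1+C_2+1. \tag{5.13}$$

*Step 5: A hierarchy of approximations to $v^{(\nu)}$.* Let $J$ be the largest integer for which

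$$\eta\,(\tau N^{-J})^{-\nu}\le\tau. \tag{5.14}$$

By (5.6), $J\ge0$. Also $N^J\le1/\delta$, so $J\le3M(M+1)$.

A main interval has level 0. Divide each interval of level $j\le J$ into $N$ equal *children* of level $j+1$. Take the sampling period $h=\tau N^{-J-2}$, so that all endpoints, and all nodes at levels $0,\dots,J$, are sampling times.

On every interval $I$ of level at most $J$, form reference polynomials $P_I^y$ and $P_I^z$. For the latter, use the observer's own output $\hat z$ as a measurement of $z$. In Steps 5 and 6 we assume that all samples of $\hat z$ used so far have error at most $K\delta$. Step 7 will justify this by induction.

Let $\Psi_m$ be the Taylor polynomial of degree $M$ of $\Psi(\bar x_m,\cdot)$ at $Z_\nu(\bar x_m)$. At levels $0,\dots,J$, define

$$R_I=\Psi_m\big(P_I^z,\dots,(P_I^z)^{(\nu-1)},P_I^y,\dots,(P_I^y)^{(\nu)}\big)-(DP_I^y)^{(\nu)}-g^{(\nu)}.$$

At level $J+1$, define $R_I=0$. We claim that, at every level,

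$$R_I-v^{(\nu)}=O\big(\tau\eta|I|^{-\nu}\big)\qquad\text{on }I. \tag{5.15}$$

At level $J+1$, this follows from (5.9) and the maximality of $J$.

At the other levels, (4.5) and (5.14) place both the true and the approximate arguments of $\Psi_m$ within $O(\tau)$ of $Z_\nu(\bar x_m)$. Using (5.5), the difference in (5.15) splits into four contributions:

- Replacing Ψ by $\Psi_m$ contributes $O(\tau^{M+1})=O(\tau\delta)$.
- The arguments of derivative order less than ν contribute $O(\eta|I|^{1-\nu})$.
- The error $O(\eta|I|^{-\nu})$ in $y^{(\nu)}$ is multiplied by $\partial\Psi_m/\partial y^{(\nu)}-D(t)$, which is $O(\tau)$.
- The other Leibniz terms contribute $O(\tau^{1-i}\eta|I|^{i-\nu})$, for $1\le i\le\nu$.

Since $|I|\le\tau$, each contribution satisfies the bound (5.15).

*Step 6: Updating the register.* Let $I=(t^-,t^+]$. For $t^-\le t\le t^+$, each coefficient $G$ of $\mathcal I_{t^-}^tR_I$ is a polynomial of degree at most $M$ in the reference integers of $I$. Its own coefficients are known throughout the main interval and are bounded by a fixed power of $1/\delta$. Replace each $G$ by $\mu[G/\mu]$, and call the resulting polynomial $V_I(t)$. Thus $V_I(t^-)=0$, and $V_I=0$ at level $J+1$.

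During each interval $I$ of level at least 1, with parent $I'$, the observer will add to the register exactly

$$U_I=V_{I'}(t^+)-V_{I'}(t^-)-V_I(t^+). \tag{5.16}$$

There is no room to store $U_I$ separately. It must be added in pieces, none of which may disturb the output. To do this, expand

$$W_I=\mathcal I_{t^-}^{t^+}(R_{I'}-R_I)=\sum_{i<\nu}W_{I,i}\,(u-t^-)^i.$$

The coefficients of $U_I-W_I$ are $O(\mu)$. By (5.15), $W_{I,i}=O(\tau\eta|I|^{-i})$.

For each $i$, compute the digits $d_j$ of $[W_{I,i}/\mu]$ one at a time. For each digit, round the coefficients of $\mu d_jb^j(u-t^-)^i$ to multiples of μ and add the result to the register. Keep the sum of these additions, in units of μ, modulo $b$.

There are $O(1)$ additions, so their sum differs from $U_I$ by $O(1)$ units in each coefficient. Now compute the coefficients of $U_I/\mu$ modulo $b$, by applying Proposition 2 to the three terms of (5.16). Since $b\to\infty$, this determines the remaining difference exactly. Add that difference to the register.

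By (4.3), every partial sum $E_I$ of these additions satisfies

$$E_I(u)=O(\tau\eta)\qquad\text{for }u\in I, \tag{5.17}$$

and its coefficients are $O(\tau\eta|I|^{1-\nu})$.

This procedure starts at the first sampling time after the midpoint of $I$. The reference integers it needs have been defined by then. Its $O(1)$ readings of $I$ and $I'$ take time $O(|I|/N)$, so it ends before $t^+$. Different levels run concurrently, with separate working memories and a shared register.

*Step 7: The estimation error.* A completed interval $I$ of level at least 1, together with all its descendants, has added exactly $V_{I'}(t^+)-V_{I'}(t^-)$. At level $J+1$, this is (5.16). At any other level, the children's totals telescope, by induction, to $V_I(t^+)$, which cancels the last term of (5.16).

Fix a time $t$ after the start-up. Assume that all samples of $\hat z$ used before $t$ have error at most $K\delta$. Assume also that the current main interval began with the register value $\pi^0$ prescribed in Step 4. Let $I_0\supset\dots\supset I_{J+1}$ be the intervals containing $t$, with left endpoints $t_{(0)},\dots,t_{(J+1)}$. The register at time $t$ is

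$$\pi=\pi^0+\sum_{j=0}^JV_{I_j}(t_{(j+1)})+\sum_{j=1}^{J+1}E_{I_j}. \tag{5.18}$$

Any term whose reference integers have not yet been defined is zero. On the other hand, (5.10) gives

$$\pi_t^*=\pi_{t_m}^*+\sum_{j=0}^J\mathcal I_{t_{(j)}}^{t_{(j+1)}}v^{(\nu)}+\mathcal I_{t_{(J+1)}}^tv^{(\nu)}. \tag{5.19}$$

Subtract these expressions and evaluate at $u=t$. By (5.12), the initial terms differ by at most $\nu C_1\delta$. By (5.15), corresponding terms of the first sums differ by $O(\tau\eta)$, including rounding. The last term of (5.19) is $O(\tau\eta)$ by (5.15), and the $E_{I_j}$ satisfy (5.17). Since $J$ is bounded and $\pi_t^*(t)=v(t)$,

$$|\hat z(t)-z(t)|\le\nu C_1\delta+C_2\delta+O(\tau\eta)\le K\delta. \tag{5.20}$$

The last inequality uses $\tau\eta=o(\delta)$. The implied constant may depend on $K$, but this affects only how small δ must be.

It remains to verify the passage to the next main interval. At time $t_{m+1}$, the register equals $\pi^0+V_{I_0}(t_{m+1})$. By (5.10), (5.12) and (5.15), the $i$-th Taylor coefficient of the known function $\pi+g$ at $t_{m+1}$ differs from $c_i$ by

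$$O(\delta\tau^{1-\nu})=O(\mu\tau^{-\nu}),\qquad i<\nu.$$

This is less than $Q\mu/2$. The stored residue of $c_i/\mu$ therefore determines $c_i$, and the transition at $t_{m+1}$ loads these values into the register.

Both assumptions made above now follow by induction over the sampling times. Hence (5.20) holds for every $t\ge t_s$.

*Step 8: The memory.* By (5.9), (5.14) and (5.15), every $R_I$ is $O(\tau^2)$ on $I$. The coefficients of each $E_I$ are $O(\tau^2N^\nu)=O(1)$, by (5.14) and (4.1). Thus (5.18) shows that the register coefficients are $O(1)$, and the register needs

$$\nu\log(1/\delta)+\nu\log(1/\tau)+O(1)$$

bits. Transitions that cannot occur for admissible measurements may be defined arbitrarily.

The coarse vectors, the residues modulo $Q$, the $\rho_i$ and the start-up counter need at most $A(\log(1/\tau)+\log b)$ bits, where $A$ depends only on $k,p,\nu$.

Each level stores the lowest digits of its current reference integers, the working memory of Proposition 2, and at most $2\nu$ further residues modulo $b$. There are at most $3M(M+1)+2$ levels, or just one if $\nu=0$. Together they need at most $B_M\log b$ bits, with $B_M$ independent of β. Consequently,

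$$\limsup_{\delta\to0}\frac{\log|S_\delta|}{\log(1/\delta)}\le\nu+\frac{\nu+A}{M}+(A+B_M)\beta. \tag{5.21}$$

For each small δ, now choose an observer of gain $K$ with the fewest states. Since $K$ is independent of $M$ and β, this family satisfies (5.21) for all admissible $M$ and β. Letting first $\beta\to0$ and then $M\to\infty$ proves (2.4).

iii) *The analytic case*

Let $r$ be the rank of $Z_\nu$ on $X$. Since $X$ has interior, analyticity implies that $r$ is the maximum rank of $Z_\nu$ on $\mathbb R^n$. The rank is therefore $r$ on a neighborhood of $X$.

Suppose that (5.1) holds on some nonempty open set. All minors of size $r+1$ of the Jacobian of $(Z_\nu,L_F^\nu q)$ vanish there, and hence everywhere. Thus (5.1) holds on a neighborhood of $X$. The constant rank theorem gives (3.1) near each point of $X$, and order ν is achievable by part ii).

If (5.1) holds on $X$, the interior of $X$ is such an open set. If some order less than $\nu+1$ is achievable, part i) supplies one. This proves both assertions. □

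The dependence on a clock can be removed at the cost of one word. The construction has period θ and sampling period $h\ge\delta$, by (5.14); for $\nu=0$ one takes $h=\tau/N^2$. Divide $h$ into equal ticks of length between $\delta/2$ and δ, and include in the state a counter of ticks modulo one period. The result is a time-invariant finite-state machine with at most $(\nu+1+o(1))\log(1/\delta)$ bits, which issues an estimate satisfying (2.3) at every tick after $t_s$.

## 6. LUENBERGER'S BOUND FOR NONLINEAR AND LINEAR SYSTEMS

**Corollary 1**: *Let the smooth system (1.1) satisfy (O) on a compact forward invariant set, with observability index $\nu_o$. Then order $\nu_o-1$ is achievable, in the sense of Definition 2, for every smooth functional $q$. For each $\nu_o\ge2$ there is such a system and functional for which no smaller order is achievable.*

*Proof*: Since $Y_{\nu_o-1}$ has rank $n$ on $X$, every smooth function of $x$ is locally a smooth function of $Y_{\nu_o-1}$. Thus (3.1) holds with $\nu=\nu_o-1$, and Theorem 1 ii) applies.

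For sharpness, put $\nu=\nu_o-1$ and $\Lambda=d/dt+1$. Consider the linear system

$$\Lambda^\nu z=0,\qquad \Lambda^\nu y_j=\Lambda^{j-1}z,\qquad j=1,\dots,\nu.$$

Its state coordinates are the derivatives of $z,y_1,\dots,y_\nu$ of orders $0,\dots,\nu-1$. It is observable with index $\nu+1$. It is also stable, so $X$ can be taken to be an ellipsoid. The coordinate $z^{(\nu-1)}$ is independent of the components of $Z_{\nu-1}$. By Theorem 1 i), no order below ν is achievable. □

The upper bound in Corollary 1 needs neither analyticity nor a rank assumption involving $q$. For linear systems all ranks are constant, and Theorem 1 iii) gives the following.

**Corollary 2**: *Let $dx/dt=Fx$, $y=Hx$, $z=qx$ be an observable linear system on a compact forward invariant set with nonempty interior. Its least achievable order is the least integer $\nu\ge0$ such that*

$$qF^\nu\in\operatorname{span}\{q,\dots,qF^{\nu-1},\;H_j,\dots,H_jF^\nu,\ j=1,\dots,p\}. \tag{6.1}$$

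Condition (6.1) is the criterion of [8, Proposition 3], with the characteristic polynomial left free. The least such ν is the index shown in [4] to be a lower bound for the order of linear observers. Definition 2 therefore reproduces the classical algebraic order for these systems, with no additional spectral condition.

*Example: a mechanical system with position measurements*

Consider, for any $p\ge2$, the system

$$\ddot y=-\big(1+y^{\mathsf T}y\big)y,\qquad y\in\mathbb R^p,\qquad z=q(y,\dot y)=(y_1\dot y_2-y_2\dot y_1)\sum_{j=1}^pe^{\dot y_j}. \tag{6.2}$$

Let $X$ be the set on which the conserved energy $\frac12\dot y^{\mathsf T}\dot y+\frac12y^{\mathsf T}y+\frac14(y^{\mathsf T}y)^2$ is at most 2. Here $\nu_o=2$, and $q$ is not a function of $y$ on any open set. By Corollary 1 and Theorem 1 i), the least achievable order is exactly one, although $z$ depends on all $p$ unmeasured velocities.

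In contrast, the more general linearization problem of [8] has no solution of any order for (6.2). A solution would satisfy

$$L_F\mathcal T=A\mathcal T+\mathcal B(y),\qquad\mathcal G(z,y)=C\mathcal T,$$

with $A$ Hurwitz, $\mathcal B$ and $\mathcal G$ continuous, and $\mathcal G$ invertible in $z$. Averaging over a periodic orbit gives

$$\operatorname{mean}\mathcal G(z,y)=-CA^{-1}\operatorname{mean}\mathcal B(y).$$

The right-hand side is the same for the orbit $y=(\cos\sqrt2t,\sin\sqrt2t,0,\dots,0)$ and for its time reversal. Along this orbit, however, $q(y,\dot y)>0>q(y,-\dot y)$. The continuous function

$$\mathcal G\big(q(y,\dot y),y\big)-\mathcal G\big(q(y,-\dot y),y\big)$$

therefore never vanishes on the orbit, and its mean cannot be zero. This is a contradiction.

## 7. CONCLUSION

When order is measured in words of stored information, Luenberger's bound holds for smooth, unforced, differentially observable systems on compact forward invariant sets, with an error proportional to the measurement noise. For analytic systems on sets with nonempty interior, under the stated constant rank condition, the achievable integer orders are characterized by the rank test (5.1). This test is the criterion of Kravaris and Venkateswaran with functional dependence in place of linear dependence.

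The results are asymptotic in the noise level and assume an exact plant model. They place no bound on the cost of evaluating the static maps, and the sampling rate grows as the noise decreases. Where the constant rank condition fails, parts i) and ii) of Theorem 1 still give lower and upper bounds, but we have not shown that these coincide.
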